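# Logic Cuts for Processing Networks with Recycles: Exact Conditions for Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Hooker, Yan, Grossmann and Raman stated that certain local implications, the premiere cuts, imply every logic cut for an acyclic processing network with fixed charges. We show that this can fail. We replace it with an exact theorem that allows recycles, arbitrary piping between units, and mass conservation at any prescribed set of units. The theorem identifies all constraints that are logic cuts for every choice of the process coefficients, all that are logic cuts for almost every choice, and all networks whose premiere cuts are complete for every choice. Both families of constraints can be checked at a 0-1 point in polynomial time. The first is complete for mass-conserving networks whose units have at most one input, even with recycles. We also prove that deciding whether the premiere cuts are complete is coNP-complete, and that some acyclic networks with $n$ units need at least $2^{n/3}/n$ inequalities in any complete system in the 0-1 variables.

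## 1 Introduction

Mixed integer models for process design usually admit solutions that pay for units through which nothing can flow. Hooker, Yan, Grossmann and Raman [8] introduced *logic cuts* to remove such solutions from a branch-and-bound search. Their *premiere cuts* require an installed unit to have an installed supplier for each input and an installed recipient for each output. Related rules appear in the work of Raman and Grossmann [13] and in the axioms of Friedler et al. [6].

The main result of [8], its Theorem 1, says that the premiere cuts of an acyclic network are complete: once they are imposed, no logic cut removes another feasible point. Recycles are said to admit a similar treatment. But the fixed proportions at the units can conflict, and the theorem as stated is false. This paper determines exactly where it holds and which cuts are missing elsewhere.

Our approach is to fix a set of units and ask for which coefficients they can all operate together. We give combinatorial conditions for this set of coefficients to be nonempty, to have positive measure, and to be everything. The first two conditions yield the strongest logic cuts that hold for all coefficients and for almost all coefficients. The third decides completeness.

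The closest earlier work lies in two other fields. In metabolic network analysis, the supports of flows are studied as a lattice [14], and sets of reactions that block a given reaction are obtained by linear programming duality [1]. Our Lemma 2 is a form of that duality, and we do not claim it as new. Qualitative matrix theory asks what the signs of a system imply about its nonnegative solutions; see Lee and Shader [11] and the theory of mixed dominating matrices [3, 4]. Our third condition follows the sign arguments of that theory. There, however, the nonzero entries vary independently. Here conservation ties coefficients together, and the piping has fixed coefficients and cannot be switched off. We will see that the piping turns a polynomial recognition problem into a coNP-complete one.

Section 2 gives a counterexample, Section 3 the definitions, and Section 4 two elementary lemmas. The main theorem is proved in Section 5. Section 6 specializes it to networks with simple piping, where the new cuts become linear inequalities. Section 7 contains the lower bounds, and the last section lists some open questions.

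## 2 Illustration of a Missing Logic Cut

Units 1 and 2 each split a feed into two streams, A and B, in the ratios 2:1 and 1:2 respectively. Unit 3 combines A and B in the ratio 1:1. Units 1 and 2 have their own dummy sources and unit 3 has a dummy sink. We suppress the dummies, since the premiere cuts tie each to its unit. The network is acyclic and conserves mass.

If $Z_j$ is the operating level of unit $j$, the balances for A and B are

$$2Z_1+Z_2=Z_3,\qquad Z_1+2Z_2=Z_3 .$$

Thus either all three units operate or none does. With $y_j=1$ indicating that unit $j$ is installed, the premiere cuts are

$$y_1\Rightarrow y_3,\qquad y_2\Rightarrow y_3,\qquad y_3\Rightarrow y_1\vee y_2 .$$

They admit $y=(1,0,1)$, which carries no flow and is dominated by $y=0$. So $y_1\Rightarrow y_2$ is a further logic cut that removes a feasible point, contrary to Theorem 1 of [8]. It also contradicts Lemma 5 of [8], because unit 2 is neither upstream nor downstream of unit 1.

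The numbers are not special. Units 1 and 3 alone have two levels with which to meet two homogeneous equations, and for almost all ratios both levels must vanish. The inequality $y_1+y_2\ge 2y_3$ expresses this count.

## 3 Definition of the Networks and Cuts

A *processing network* is a directed graph, possibly with cycles, whose nodes are *units* and *structural nodes*. Structural nodes conserve flow. Each end of an arc at a unit is a *port* of that unit, either an input or an output, and every unit has a port. A port $p$ of unit $j$ has a coefficient $a_p>0$ and carries flow $a_pZ_j$. The model of [8] maximizes $cq-dy$ over nonnegative arc flows $q$ and levels $Z$, subject to these requirements and

$$Z_j\le M_jy_j,\qquad y_j\in\{0,1\},$$

where $M_j>0$. We identify $y$ with the set $U$ of installed units, which we call a *design*.

As in [8], a *logic cut* is a restriction on $y$ that, for every $c$ and every $d\ge0$, preserves the projected epigraph

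$$\{(q,Z,z): z\le cq-dy\text{ for some feasible }(q,Z,y)\}.$$

A family of logic cuts is *complete* if, after it is imposed, no logic cut removes a feasible $y$.

The *port graph* $H$ is the bipartite graph that joins an output $o$ to an input $p$ when a directed path runs from $o$ to $p$ with only structural nodes in between. By path decomposition, levels $Z\ge0$ extend to arc flows if and only if there is an $f\ge0$ on the edges of $H$ with

$$\sum_{e\ni p}f_e=a_pZ_j\qquad\text{for each port $p$ of each unit $j$.}\tag{1}$$

We call $(f,Z)$ a *flow* and $\{j:Z_j>0\}$ its *support*. Any bipartite graph between outputs and inputs can be realized, by giving each port its own structural node and joining these nodes by arcs.

Let $H[U]$ be the subgraph induced by the ports of $U$. The design $U$ satisfies the premiere cuts exactly when $H[U]$ has no isolated port. We then call $U$ *closed*.

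A prescribed set of units, each with at least one input and one output, may be declared *conserving*. The input and output coefficients of such a unit must have equal sums. The remaining units are *free*. Let $\mathcal A$ be the cone of positive coefficient vectors that meet these requirements. Open sets and measure refer to the linear span of $\mathcal A$. When all units are free, $\mathcal A$ contains all positive vectors.

## 4 Characterizing Logic Cuts for Given Coefficients

**Lemma 1** *A restriction on $y$ is a logic cut if and only if every support satisfies it. A family of logic cuts is complete if and only if its only solutions are supports.*

*Proof.* In a feasible solution, replacing $y$ by the support of the flow preserves feasibility and does not lower the objective. So a restriction that keeps all supports is a logic cut.

Suppose a restriction excludes a support $U$. Scale a flow with this support to fit the capacities, and take $c=0$ and $d=(1,\dots,1)$. Every remaining design that permits this flow properly contains $U$. The point $(q,Z,-|U|)$ is therefore lost from the projected epigraph.

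The same argument applies after logic cuts have been imposed. Since every design is feasible with zero flow, the second statement follows. □

A *price vector* $\pi$ assigns real numbers to the ports so that $\pi_o\le\pi_p$ whenever output $o$ is adjacent to input $p$. The *margin* of unit $j$ is

$$g_j=\sum_{o\text{ output of }j}a_o\pi_o-\sum_{p\text{ input of }j}a_p\pi_p .$$

By (1), every flow satisfies

$$\sum_jg_jZ_j=\sum_{op\in H}f_{op}(\pi_o-\pi_p)\le0.\tag{2}$$

Hence, whenever $g_i>0$, we have the logic cut

$$y_i\Rightarrow\bigvee_{j:\,g_j<0}y_j.\tag{3}$$

**Lemma 2** *If $U$ is not a support, some price vector has $g_j\ge0$ for all $j\in U$ and $g_i>0$ for some $i\in U$. Thus the cuts (3) are complete for every network.*

*Proof.* Sums of flows are flows. So some $i\in U$ has $Z_i=0$ in every flow whose support lies in $U$. The linear program that maximizes $Z_i$ over these flows has value zero, and its dual is feasible. After a change of sign in the multipliers of the output equations, the dual constraints say that $\pi$ is a price vector, that $g_j\ge0$ for $j\in U$, and that $g_i\ge1$. □

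The cuts (3) depend on the numerical coefficients. We now determine what can be deduced from the network alone.

## 5 Logic Cuts for Networks with Recycles

For a design $U$, let $A(U)$ be the set of $a\in\mathcal A$ for which $U$ is a support.

Introduce a vertex $\omega$ for the environment. Put $h(j)=j$ if $j$ is conserving and $h(j)=\omega$ if $j$ is free. The digraph $G(U)$ has as vertices $\omega$, the ports of $U$, and the conserving units of $U$. Its arcs are:

- the edges of $H[U]$, directed from output to input;
- an arc from each input of $j\in U$ to $h(j)$;
- an arc from $h(j)$ to each output of $j\in U$.

We say that $U$ *circulates* if each of its ports lies on a directed cycle of $G(U)$.

This condition can be written as clauses. Let $N$ be the set of all units and $p$ a port of unit $i$. If every directed cycle of $G(N)$ through $p$ contains a port of a unit in $T$, call $y_i\Rightarrow\bigvee_{j\in T}y_j$ a *cycle cut*. A circulating design satisfies all cycle cuts. Any other design $U$ violates one with $T=N\setminus U$.

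A circulating design is closed. The converse holds if all units are free or if the network is acyclic. In these two cases $G(U)-\omega$ is acyclic, and in a closed design every vertex except possibly $\omega$ has an entering and a leaving arc. Every arc then lies on a cycle through $\omega$.

**Lemma 3** *$A(U)$ is nonempty if and only if $U$ circulates.*

*Proof.* Given a flow with support $U$, put $f$ on the edges of $H[U]$, and put $a_pZ_j$ on the arc between a port $p$ of $j$ and $h(j)$. These values are conserved at every vertex other than $\omega$, and hence at $\omega$ too. They decompose into directed cycles, and every port carries a positive amount.

Conversely, send one unit around every directed cycle of $G(U)$. Let $f^0$ be the resulting flow on $H[U]$ and $a^0_p$ the amount passing through $p$. These coefficients are positive and balance at each conserving unit. Extend them to a vector of $\mathcal A$. Then (1) holds with $Z=1$ on $U$ and $Z=0$ elsewhere. □

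Now let $U$ circulate. Call an edge of $H[U]$ *usable* if it lies on a directed cycle of $G(U)$. The proof shows that flows with support $U$ use only such edges, and that $f^0$ is positive on all of them. The connected components formed by the usable edges are the *junctions* of $U$. Let $r$ be their number.

For $j\in U$, let $E_j$ consist of the junctions that contain a port of $j$, together with $\omega$ if $j$ is free. For $X\subseteq U$, consider the hypergraph whose vertices are $\omega$ and all $r$ junctions, and whose edges are the $E_j$ with $j\in X$. Let $\kappa(X)$ be its number of connected components. We say that $U$ has *surplus* if

$$\kappa(U\setminus K)-\kappa(U)\le|K|-1\qquad\text{for every nonempty }K\subseteq U.\tag{4}$$

In words, removing $k$ units must create fewer than $k$ additional pieces.

We use Rado's theorem in the following form [15]. Given finite sets of vectors $S_j$, $j\in Y$, the largest linearly independent selection with at most one vector from each set has size

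$$\min_{X\subseteq Y}\Big(\dim\operatorname{span}\bigcup_{j\in X}S_j+|Y\setminus X|\Big).$$

This number can be computed in polynomial time by matroid intersection. The idea of choosing generic vectors from subspaces is due to Lovász [12], and the matroid underlying (4) is the hypergraphic matroid studied in [5]. The additional difficulty here is that coefficients and levels must be positive.

**Lemma 4** *Let $U$ circulate. If $U$ has surplus, then $A(U)$ contains a nonempty open set. Otherwise $A(U)$ has measure zero. Surplus can be tested in polynomial time.*

*Proof.* Let $C(a)$ be the matrix with a row for each junction $B$ and a column $C_j$ for each $j\in U$. Its entry is the sum of the output coefficients of $j$ in $B$ minus the sum of the input coefficients of $j$ in $B$. A flow with support $U$ satisfies $C(a)Z=0$.

The column $C_j$ depends linearly on the coefficients of unit $j$, and on no others. Let $V_j$ be the span of its possible values. Write $e_B$ for the coordinate vectors of $\mathbb R^r$, and put $e_\omega=0$. For free and conserving units alike, $V_j$ is spanned by

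$$S_j=\{e_B-e_{B'}:B,B'\in E_j\}.$$

Hence $V(X)=\sum_{j\in X}V_j$ has dimension $r+1-\kappa(X)$, and (4) becomes

$$\dim V(U)\le\dim V(U\setminus K)+|K|-1\qquad(\emptyset\ne K\subseteq U).$$

By Rado's theorem with $Y=U\setminus\{i\}$, this is equivalent to the following statement.

$(*)$ For each $i\in U$, there are vectors $v_j\in V_j$, $j\in U\setminus\{i\}$, that span $V(U)$.

Surplus can therefore be tested by $|U|$ matroid intersections.

Call $a$ *regular* if, whenever a column $C_j$ lies in the span of the other columns, all of $V_j$ lies in that span. Fix the coefficients of the units other than $j$. If the span of their columns does not contain $V_j$, then $C_j$ lies outside it for almost all coefficients of $j$. By Fubini's theorem, almost every $a$ is regular.

Suppose $U$ is a support for a regular $a$. Since $C(a)Z=0$ with $Z>0$, each column lies in the span of the others. By regularity the columns span $V(U)$, and they still do after any one is deleted. This gives $(*)$. So without surplus, $A(U)$ has measure zero.

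Now assume $(*)$. We first note a fact about a connected bipartite graph. A real vector on its vertices is the vector of vertex totals of some real edge weighting exactly when it has equal sums on the two sides. (Solve along a spanning tree.) Call a vector on the ports of $U$ *balanced* if it has this property on every junction.

*Claim.* There is an $a^1\in\mathcal A$ such that the columns of $C(a^1)$ span $V(U)$, and (1) has a solution with $Z=1$ on $U$, $Z=0$ elsewhere, and $f^1>0$ on all usable edges.

*Proof of claim.* For each $i$, the spanning property in $(*)$ holds outside the zero set of a nonzero polynomial on $\prod_jV_j$. So one choice $(v_j)_{j\in U}$ works for all $i$. Each $v_i$ then occurs with nonzero coefficient in some linear dependence, and a generic combination of these dependences has no zero coefficient. After rescaling, the vectors $v_j\in V_j$ span $V(U)$ and sum to zero.

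Choose $a'$ in the linear span of $\mathcal A$ so that $C(a')$ has columns $v_j$. Its entries may have either sign. Since $\sum_jv_j=0$, the vector $a'$ is balanced on the ports of $U$. It is therefore the vector of port totals of a real weighting $f'$ of the usable edges.

Take $a^0,f^0$ from Lemma 3, and put

$$a^1=a^0+\varepsilon a',\qquad f^1=f^0+\varepsilon f'.$$

For small $\varepsilon>0$ these have the required positivity and satisfy (1). A nonzero minor of $C(a')$ of order $\dim V(U)$ is the leading coefficient, as a polynomial in $\varepsilon$, of the corresponding minor of $C(a^1)$. So the rank is as required for all but finitely many $\varepsilon$. This proves the claim.

Choose columns of $C(a^1)$ that form a basis of $V(U)$. They remain a basis for $a\in\mathcal A$ near $a^1$. Keep the levels of the other units of $U$ equal to 1 and solve $C(a)Z=0$. The solution depends continuously on $a$, so it is positive near $a^1$. The vector $(a_pZ_j)$ is balanced and close to $a^1$ on the ports of $U$. A fixed linear right inverse of the port-total map now gives a solution $f$ of (1) close to $f^1$, which is therefore nonnegative. Thus $A(U)$ contains a neighborhood of $a^1$. □

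For the third condition, regard $\omega$ as an extra input and an extra output of each free unit. Assign *heights* $\pi$ to the ports of $U$, with $\pi_\omega=0$. A unit is *flat* if all its inputs and outputs have the same height. It is *rising* if some output is higher than some input. A *lock* of $U$ is an assignment of heights such that

- $\pi_o\le\pi_p$ on each edge of $H[U]$ from an output $o$ to an input $p$;
- every unit of $U$ is flat or rising;
- at least one unit is rising.

Only the order of the heights matters, and the coefficients play no part.

**Lemma 5** *If $U$ has no lock, then $A(U)=\mathcal A$. If $U$ has a lock, then $\mathcal A\setminus A(U)$ contains a nonempty open set.*

*Proof.* If a unit is not rising, each of its outputs is at most as high as each of its inputs. Its margin is then nonpositive, and is zero exactly when it is flat. For a conserving unit this follows from the equality of the coefficient sums. For a free unit it follows by comparison with $\pi_\omega=0$. Hence, if $U$ fails to be a support for some $a$, the price vector of Lemma 2 restricts to a lock.

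Conversely, take a lock and any $a\in\mathcal A$. In each rising unit choose an input $p$ and an output $o$ with $\pi_p<\pi_o$. Add $L$ to both coefficients, ignoring $\omega$ if it is one of the two. This keeps $a$ in $\mathcal A$ and raises the margin by $L(\pi_o-\pi_p)$.

For large $L$ all rising units have positive margin, and this persists in a neighborhood. Flat units always have margin zero. A flow with support $U$ would contradict (2), applied to $H[U]$. □

We can now state the main result.

**Theorem 1** *Consider any processing network, with or without recycles, and any prescribed set of conserving units.*

*(a) A restriction on $y$ is a logic cut for every $a\in\mathcal A$ if and only if it is implied by the cycle cuts.*

*(b) It is a logic cut for almost every $a\in\mathcal A$ if and only if it is implied by the cycle cuts together with the surplus condition (4).*

*(c) The premiere cuts are complete for every $a\in\mathcal A$ if and only if no closed design has a lock. The cycle cuts are complete for every $a\in\mathcal A$ if and only if no circulating design has a lock. In either case, if completeness fails, it fails on a nonempty open set of coefficients.*

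*Whether a design satisfies the cuts in (a) or in (b) can be decided in polynomial time.*

*Proof.* By Lemma 1, a restriction is a logic cut at $a$ exactly when $a\notin A(U)$ for every design $U$ that it excludes. There are finitely many designs. So it is a logic cut for all $a$ exactly when these sets $A(U)$ are empty, and for almost all $a$ exactly when they have measure zero. Lemmas 3 and 4 give (a) and (b), and Lemmas 1 and 5 give (c). Circulation is tested by finding the strong components of $G(U)$, and surplus by Lemma 4. □

For acyclic networks, part (a) shows that the statement of [8] becomes true if a logic cut is required to hold for all process coefficients at once. Part (b) gives everything that is gained by excepting a set of measure zero.

When all units are free, locks have a simpler form. A design $U$ has a lock if and only if there are a nonempty $K\subseteq U$ and one port of each unit of $K$, called its *key*, such that

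$$\text{no two keys are adjacent, and every neighbor of a key in $H[U]$ belongs to a unit of $K$.}\tag{5}$$

Indeed, given a lock, let $K$ be the set of rising units, and choose as key an output of positive height or an input of negative height. A neighbor of a key has a height of the same sign, so it is not a key and its unit is not flat. Conversely, given keys, assign height $1$ to output keys and their neighbors, $-1$ to input keys and their neighbors, and $0$ to all other ports. By (5) this is well defined and is a lock.

Draw an arc $j\to k$ on $K$ when the key of $j$ is adjacent to a port of $k$. If $U$ is closed, every vertex has a leaving arc. So there is a directed cycle, possibly of length one, which we call a *key cycle*.

**Corollary 1** *Suppose every unit has at most one input, or every unit has at most one output.*

*(a) If the network is acyclic, the premiere cuts are complete for every $a\in\mathcal A$.*

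*(b) If every unit with both inputs and outputs is conserving, the cycle cuts are complete for every $a\in\mathcal A$, even with recycles.*

*Proof.* Reversing all arcs if necessary, assume every unit has at most one input.

For (a), we may take all units to be free, since this only enlarges $\mathcal A$. Suppose a closed design has a lock, and consider an arc $j\to k$ of a key cycle. If the key of $j$ is an output, it is adjacent to the only input of $k$, so the key of $k$ is also an output. The keys on the cycle are therefore all outputs or all inputs. Either way the network has a directed cycle, a contradiction.

For (b), suppose a circulating design $U$ has a lock with a rising unit $i$. Let $\Gamma$ be the strong component of $G(U)$ containing $h(i)$. Since $U$ circulates, all ports of any unit $j\in U$ lie in the strong component of $h(j)$. Give each conserving unit the height of its input, and let $\mu$ be the greatest height of a vertex of $\Gamma$. We check that an arc of $\Gamma$ whose tail has height $\mu$ also has a head of height $\mu$.

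- Heights do not decrease along an edge of $H[U]$, or from an input to its conserving unit.
- A conserving unit of height $\mu$ cannot be rising, so it is flat.
- A free unit with an input has no other port. Being flat or rising, it has input height at most $\pi_\omega=0$.
- If $\omega\in\Gamma$ and $\mu=0$, a free unit with outputs has no input port and cannot be rising. So its outputs have height 0.

By strong connectivity all of $\Gamma$ has height $\mu$. Then $i$ is flat, a contradiction. □

## 6 Logic Cuts for Pooled Networks

Call a network *pooled* if every component of $H$ is a complete bipartite graph or a single port. The components are its *pools*. This holds, for example, when no arc joins two structural nodes. An equivalent condition is that $H$ has no induced path on four ports.

A union of closed designs is closed, so there is a largest closed design $U^*$. It is found by repeatedly deleting units that have an isolated port. A *loop* is a cyclic sequence $u_1,B_1,\dots,u_t,B_t$, with $t\ge1$, of distinct units of $U^*$ and distinct pools, in which $B_k$ contains an edge between a port of $u_k$ and a port of $u_{k+1}$.

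Suppose no unit has both an input and an output in one pool. Then the absence of loops says that the sign pattern of the balance matrix of $U^*$ is mixed dominating. Part (a) of the next result and the recognition test are thus in substance known [3, 4], and we include short proofs. Part (b) uses Lemma 4 to show that a single loop almost always destroys completeness.

**Corollary 2** *Let a pooled network be acyclic or have all units free.*

*(a) If it has no loop, the premiere cuts are complete for every $a\in\mathcal A$.*

*(b) If it has a loop, they are incomplete for almost every $a\in\mathcal A$.*

*The two cases can be distinguished in polynomial time.*

*Proof.* For (a), take all units to be free. If a closed design has a lock, choose a shortest key cycle $u_1,\dots,u_t$. Suppose the keys of $u_k$ and $u_l$, $k\ne l$, share a pool. Being nonadjacent, they lie on the same side and have the same neighbors. Then $u_k\to u_{l+1}$ gives a shorter cycle. So the pools are distinct, and we have a loop.

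For (b), let $W$ and $R$ initially be the units and pools of a loop. We maintain that $W\subseteq U^*$, that $|R|=|W|$, and that each pool of $R$ contains an edge of $H[W]$. If a port $p$ is isolated in $H[W]$, its pool is not in $R$, because pools are complete bipartite. Add this pool to $R$, and add to $W$ a unit of $U^*$ with a port adjacent to $p$.

The process ends with a closed design $W$. As noted before Lemma 3, every arc of $G(W)$ lies on a cycle through $\omega$. Hence $W$ circulates, it has $r\ge|R|=|W|$ junctions, and $\kappa(W)=1$. Condition (4) fails for $K=W$. By Lemma 4, the closed design $W$ is almost never a support.

For the test, form a multigraph with one vertex for each side of each pool that meets $U^*$. Match the two sides of each pool. Add a nonmatching edge between two distinct sides whenever a unit of $U^*$ has a port in each. A loop gives an alternating cycle. Conversely, an alternating cycle gives a loop, except that units may repeat; in that case a shortest stretch between two occurrences of one unit is a loop. So there is no loop exactly when the perfect matching is unique, which can be tested in polynomial time [15]. □

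In a pooled network with all units free, the surplus condition is a system of linear inequalities. For a set $R$ of pools, let $N(R)$ be the set of units with a port in some pool of $R$. Choose $i\in N(R)$ and, for each $B\in R$, a unit $u(B)$ with a port in $B$. Repetitions are allowed. The corresponding *surplus cut* is

$$\sum_{j\in N(R)}y_j\ \ge\ y_i+\sum_{B\in R}y_{u(B)}.\tag{6}$$

In Section 2, taking the pools A and B and choosing unit 3 throughout gives $y_1+y_2\ge2y_3$.

**Corollary 3** *In a pooled network with all units free, the inequalities (6) are logic cuts for almost every $a$. Together with the premiere cuts, they imply every restriction that is a logic cut for almost every $a$. They can be separated in polynomial time at any rational $y\in[0,1]^N$.*

*Proof.* Let $U$ be closed. Its junctions correspond to the pools that it meets. Since every $E_j$ contains $\omega$, the left side of (4) counts the junctions all of whose units lie in $K$. Thus $U$ has surplus exactly when $|N(R)\cap U|\ge|R|+1$ for every nonempty set $R$ of pools that it meets.

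If this fails for $R$, choosing $i$ and all $u(B)$ in $U$ gives a violated inequality (6). If it holds, take any inequality (6), and let $R'$ consist of the pools of $R$ that $U$ meets. If $R'$ is empty, the right side is zero. Otherwise the right side is at most $|R'|+1$ and the left side is at least $|R'|+1$. Theorem 1(b) now gives the first two statements.

For separation, choose each $u(B)$ to maximize $y_{u(B)}$. For each unit $i$ and each pool $B_0$ that it meets, minimize

$$\sum_{j\in N(R)}y_j-\sum_{B\in R}y_{u(B)}$$

over the sets $R$ containing $B_0$, and compare the result with $y_i$. This function of $R$ is submodular, so it can be minimized in polynomial time [15]. □

## 7 Complexity Results

All units in this section are free. The first theorem shows that the hypotheses of Corollaries 1(a) and 2 leave no room. It uses just one unit with two inputs, and no component of the port graph is larger than the smallest one that is not a pool.

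**Theorem 2** *It is coNP-complete to decide whether the premiere cuts are complete for given rational coefficients. It is also coNP-complete to decide whether they are complete for all coefficients. Both statements hold for acyclic networks in which every unit has at most three ports, only one unit has more than one input, and every component of $H$ is a path on at most four ports. In the first problem the coefficients may be restricted to $\{1,2\}$.*

*Proof.* Incompleteness is certified by a closed design that is not a support, which can be checked by linear programming. For the second problem it is certified by a closed design with keys satisfying (5).

We reduce from the following NP-complete problem [7]. Given an acyclic digraph $D$, distinct vertices $s,t$, and a list of forbidden pairs of vertices, is there an $s$–$t$ path that contains at most one vertex of each pair?

We may assume that every vertex lies on an $s$–$t$ path and that $s,t$ belong to no pair. Replace each other vertex by a directed path, with one copy for each pair containing it followed by an unpaired copy. The pairs are now disjoint, and paired vertices have outdegree one. Reduce all indegrees and outdegrees to at most two by inserting binary trees, and then subdivide every arc. These steps preserve the answer. Order each pair arbitrarily.

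Construct a network as follows.

- Each vertex of $D$ is a unit with a *main input*, except for $s$, and a *main output*, except for $t$. For each arc $uv$, join the main output of $u$ to the main input of $v$.
- Give $s$ a *bypass output*, joined to a *bypass input* of $t$.
- For each pair $(u,v)$, create a *drain* $z_{uv}$, a unit whose only port is an input. Join it to the main output of $v$ and to a new *tag output* of $u$.
- Create one more drain $z_0$, joined to the bypass output and to a new tag output of $s$.

The main output of $s$ has coefficient 2, and all other coefficients are 1. Each drain lies in a component of $H$ that is a path on four ports. Every other component has at most three ports. The remaining restrictions are immediate.

Suppose a path avoids the forbidden pairs. Let $U$ consist of its vertices and the drains adjacent to their tags. This design is closed, and none of its main outputs is adjacent to one of its drains. In a flow with support $U$, the totals at main outputs and at main inputs would therefore agree, giving $Z_t=2Z_s$. The bypass gives $Z_t\le Z_s$, so $Z_s=0$. Hence $U$ is not a support, and the premiere cuts are incomplete for these coefficients.

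Conversely, suppose they are incomplete for some coefficients. By Theorem 1, some closed design $U$ has a set $K$ and keys satisfying (5).

No key is adjacent to a drain of $U$, since that drain would belong to $K$ and its only port would be a key. As $U$ is closed, it contains the drain adjacent to each of its tags. So neither a tag nor the bypass output is a key.

No main input is a key. Otherwise, let $v$ be the first vertex, in a topological order, whose main input is a key. Some predecessor $u$ of $v$ lies in $U$ and hence in $K$. Its main output is adjacent to a key and so is not a key. Its main input, if it has one, is excluded by the choice of $v$. This leaves $u$ with no possible key.

The set $K$ contains a vertex of $D$, because a drain in $K$ forces a neighboring unit into $K$. Any vertex $v\ne t$ in $K$ has its main output as key. That output has a neighbor in $U$, which is not a drain, so a successor of $v$ lies in $K$. It follows that $t\in K$. The key of $t$ is its bypass input, so $s\in K$. Following successors from $s$, we obtain an $s$–$t$ path within $K$.

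If this path contained a pair $(u,v)$, the tag of $u$ would force $z_{uv}\in U$, and this drain is adjacent to the key of $v$. So the path avoids the forbidden pairs. This proves both reductions. □

In [8] the complete system was to be generated in polynomial time. Our last result shows that no polynomial-size list of inequalities in $y$, and hence no such list of clauses, is complete in general. The midpoint argument follows the method of Jeroslow [9] and of Kaibel and Weltge [10].

**Theorem 3** *For each $k\ge1$ there is an acyclic pooled network with $n=6k+5$ units, two ports per unit, and coefficients in $\{1,2\}$, for which every complete family of linear inequalities in $y$ has at least $\binom{2k+1}{k}\ge2^{n/3}/n$ members.*

*Proof.* Let $m=2k+1$. A unit $s$ has two outputs and a unit $t$ has two inputs, all with coefficient 1. One output of $s$ goes directly to $t$. The other reaches $t$ through $m$ successive stages, with a pool before and after each stage. A stage consists of three parallel units. One is *low*, with input coefficient 2 and output coefficient 1. The other two are *high*, with input coefficient 1 and output coefficient 2.

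Consider designs that contain $s$, $t$ and all low units, and suppose every installed unit operates. The ratio of output to input at a stage is $1/2$ if no high unit is installed there. Otherwise it can be any number in $(1/2,2)$. If $\ell\ge1$ stages have a high unit, the product of the ratios therefore ranges over $(2^{-m},2^{2\ell-m})$. The direct arc forces $Z_s=Z_t$, so the product must be 1. Thus the design is a support exactly when $\ell\ge k+1$.

For each set $I$ of $k$ stages, let $y^I$ be the design of this kind with both high units in the stages of $I$ and none elsewhere. It is not a support, so a complete family must exclude it.

For $I\ne J$, define $y'$ and $y''$ as follows. Both have the two high units in each stage of $I\cap J$. In each stage of the symmetric difference, $y'$ has the first high unit and $y''$ has the second. Since $|I\cup J|\ge k+1$, both are supports, and

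$$y'+y''=y^I+y^J.$$

By Lemma 1, an inequality that is a logic cut holds at $y'$ and $y''$. It cannot then be violated by both $y^I$ and $y^J$. So at least $\binom{2k+1}{k}$ inequalities are needed, and

$$\binom{2k+1}{k}\ge\frac{2^{2k+1}}{2k+2}\ge\frac{2^{n/3}}{n}.\qquad\square$$

## 8 Future Research

We have not tested the cycle and surplus cuts computationally. Cycle cuts are always safe. Surplus cuts can fail on a set of coefficients of measure zero, and exact stoichiometric data may lie in that set. An extension of Theorem 1(b) to units that conserve several chemical elements separately would therefore be useful.

Two further questions remain. Corollary 2 leaves open the complexity of recognizing completeness in pooled networks that have both recycles and conserving units. Also, completeness concerns only 0-1 points, and it would be interesting to know when the cuts studied here describe the convex hull of the supports.
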